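# A Square-Root Linear Rate for Covariance Selection over Networks, without Tuning

Claude

*Autonomous unpublished manuscript*

## Abstract

Covariance selection estimates a structured precision matrix by penalized Gaussian likelihood. For samples spread over a network, Xia et al. (2025) proved that their algorithm NetGGM converges linearly under data-dependent step sizes. Let $\kappa$ be the condition number of the solution and $\rho$ the mixing parameter of the network. Their guarantee needs at least order $\kappa^2+\rho\kappa^4/(1-\rho)^2$ iterations per digit of accuracy, and optimally tuned splitting needs order $\kappa+1/\sqrt{1-\rho}$.

We give a decentralized algorithm for the $\ell_1$-penalized problem that, after an explicit burn-in, needs only $\mathcal O(1/\sqrt\gamma+1/\sqrt{1-\rho})$ iterations per digit. Here $\gamma\ge1/\kappa$ is the smallest eigenvalue of the fitted correlation matrix. An iteration still costs each agent $\mathcal O(d^3)$ operations and one exchange with its neighbors. No parameter is tuned to the data. The burn-in is nearly linear in $\kappa$ and does not depend on the initialization. For every closed convex regularizer, the algorithm attains the rate of optimally tuned splitting, which no deterministic method can improve through proximal queries alone.

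## 1 INTRODUCTION

The zeros of a Gaussian precision matrix encode conditional independence. Estimating this matrix under a structural penalty, known as covariance selection (Dempster, 1972; Banerjee et al., 2008), is the standard way to fit a Gaussian graphical model (GGM) in high dimensions. When the samples belong to agents without a coordinator, the estimate must be computed through exchanges between neighbors.

Xia et al. (2025) proposed NetGGM for this task. Their Theorem 5 bounds the total squared error by $A\underline z^k$, and their Theorem 6 covers other regularizers. The admissible step sizes and the factor $\underline z$ depend on a level set that is determined by the data and the initialization.

We compare methods by their *time constant*, the coefficient of $\log(1/\epsilon)$ in the number of iterations needed for accuracy $\epsilon$. Throughout, an iteration allows each agent $\mathcal O(d^3)$ operations and one exchange. The Hessian of the likelihood at the solution has condition number $\kappa^2$, so gradient methods give a time constant $\kappa^2$ and generic acceleration gives $\kappa$. This paper makes three contributions.

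- For the $\ell_1$ penalty, we reach the time constant $\mathcal O(1/\sqrt\gamma+1/\sqrt{1-\rho})$ (Theorem 2). The first term never exceeds $\sqrt\kappa$, and it can stay bounded as $\kappa\to\infty$. Neither sparsity of the solution nor strict complementarity is assumed.
- For every closed convex regularizer, we obtain the convergence factor of optimally tuned splitting from any initialization, without knowledge of the spectrum (Theorem 1). The burn-in is polylogarithmic in the dimension.
- We show that this factor cannot be improved for regularizers given by a proximal oracle, and that the network term cannot be improved (Theorem 4).

Table 1: Orders of time constants. The two middle rows specialize general results to this problem.

| Method | Time constant | Prior knowledge of the data |
|---|---|---|
| NetGGM guarantee | at least $\kappa^2+\rho\kappa^4/(1-\rho)^2$ | level-set bounds |
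| G-ISTA guarantee (centralized) | at least $\kappa^2$ | pooled covariance |
| Accelerated decentralized proximal gradient | $\kappa/\sqrt{1-\rho}$, up to logarithms | tight eigenvalue bounds |
| Averaging with tuned splitting | $\kappa+1/\sqrt{1-\rho}$ | tight eigenvalue bounds |
| **Theorem 1**, convex regularizer | $\kappa+1/\sqrt{1-\rho}$ | none |
| **Theorem 2**, $\ell_1$ penalty | $1/\sqrt\gamma+1/\sqrt{1-\rho}$ | none |

## 2 RELATED WORK

**GGM estimation.** G-ISTA (Rolfs et al., 2012) has an explicit global linear rate. Newton-type methods converge quickly near the solution (Hsieh et al., 2011; Olsen et al., 2012; Zhang et al., 2018), but each step needs an inner solver. For the Newton system on a support of size $s$, direct factorization costs $\mathcal O(s^3)$. The standard time constants are $\kappa$ for conjugate gradients and $1/\gamma$ for accelerated entrywise coordinate descent.

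Updating one column at a time goes back to Banerjee et al. (2008) and Friedman et al. (2008). We combine this idea with accelerated block coordinate descent (Nesterov, 2012; Lin et al., 2015). The gain comes from Lemma 6: once symmetry is dropped, column blocks cancel one Kronecker factor of the Hessian on every support.

**Operator splitting.** Our basic step is Peaceman–Rachford splitting. Its rate for globally smooth, strongly convex losses is due to Giselsson and Boyd (2017), and Lemma 1 is a log-determinant version of their bound. The closed-form log-determinant step (Scheinberg et al., 2010) and the use of eigenvalue bounds (Lu, 2009) are also known.

Lorenz and Tran-Dinh (2019) prove convergence under adaptive step sizes. Zhang et al. (2026) prove trajectory-dependent global bounds and local superlinear convergence under online scaling. Our global bound is explicit in the spectrum of the solution. It uses a logarithmic grid search, as in restart schemes (Roulet and d'Aspremont, 2020), together with a computable certificate.

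**Decentralized optimization.** Chebyshev mixing is used in the optimal method of Scaman et al. (2017). Ye et al. (2020) accelerate composite problems, and Tian et al. (2022) exploit similar local Hessians. These methods require known curvature constants. Chen et al. (2026) give parameter-free methods for locally smooth losses, with linear convergence when the regularizer is partly smooth.

## 3 PROBLEM FORMULATION

### 3.1 Network Topology

There are $m$ agents on a connected undirected graph with edge set $\mathcal E$. They use a weight matrix $W$ whose off-diagonal entries vanish outside $\mathcal E$.

**Assumption 1.** *$W$ is doubly stochastic, and $\|W-\mathbf 1\mathbf 1^\top/m\|_2\le\rho$ for some $\rho\in(0,1)$.*

If $W$ is symmetric and $\rho$ is known, set
$$\sigma=\frac{\rho}{1+\sqrt{1-\rho^2}},\qquad\text{so that}\qquad \frac1{1-\sigma}\le\frac2{\sqrt{1-\rho}}. \tag{1}$$
The bounds stated with $\sqrt{1-\rho}$ refer to this case. Otherwise set $\sigma=\rho$. Theorems 1–3 hold in both cases.

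### 3.2 The Optimization Problem

Agent $i$ has $n_i$ samples in $\mathbb R^d$ with sample covariance $S_i$. Let $N=\sum_in_i$ and $S=\sum_i\frac{n_i}NS_i$. As in NetGGM, agent $i$ knows $m$ and $n_i/N$. The problem is
$$\underset{\Theta\succ0}{\text{minimize}}\quad-\log\det\Theta+\langle S,\Theta\rangle+G(\Theta). \tag{2}$$

**Assumption 2.** *$G$ is proper, closed and convex on the symmetric matrices, and (2) has a solution $\hat\Theta$ with finite value.*

The solution is unique by strict convexity. The assumption holds for $G=\lambda\|\cdot\|_1$ with $\lambda>0$ (Banerjee et al., 2008). Write
$$\hat a=\lambda_{\min}(\hat\Theta),\qquad\hat b=\lambda_{\max}(\hat\Theta),\qquad\kappa=\hat b/\hat a,\qquad q=\frac{\kappa-1}{\kappa+1}.$$
For $A\succ0$, let $\gamma_A$ be the largest number such that $A\succeq\gamma_A\operatorname{diag}(A)$. This is the smallest eigenvalue of the correlation matrix of $A$. We put $\gamma=\gamma_{\hat\Theta^{-1}}$, so that $1/\kappa\le\gamma\le1$.

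## 4 ALGORITHM DESIGN

We first describe one centralized step and then build the decentralized algorithm from it.

### 4.1 A Clipped Splitting Step

A *bracket* is an interval $[a,b]\subset(0,\infty)$, viewed as a guess for the spectrum of $\hat\Theta$. Put $t=ab$ and $\zeta_t(x)=x-t/x$. This function maps $(0,\infty)$ onto $\mathbb R$, with inverse $\zeta_t^{-1}(y)=\frac12(y+\sqrt{y^2+4t})$.

Given $\Theta\succ0$ and a symmetric estimate $Y$ of $S$, let $\tilde\Theta$ be $\Theta$ with its eigenvalues clipped to $[a,b]$. Then compute
$$X=\operatorname{prox}_{tG}\big(\tilde\Theta-t(Y-\tilde\Theta^{-1})\big),\qquad\Theta^+=\zeta_t^{-1}\big(\zeta_t(\tilde\Theta)+2(X-\tilde\Theta)\big). \tag{3}$$
We write $\Theta^+=\Phi_{a,b}(\Theta;Y)$. This matrix is always positive definite. For the $\ell_1$ penalty, the proximal map is soft thresholding at level $t\lambda$. The step *passes the test* if
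$$\|X-\tilde\Theta\|_F\le10^{-3}a^4/b^3. \tag{4}$$

### 4.2 Proposed Algorithm: NetSplit

**Information mixing.** The data enter (2) only through a linear term, so the agents need to track only $S$. Let $Y_i^{(0)}=\frac{mn_i}NS_i$. To avoid transmitting $S_i$, neighbors may first swap random symmetric matrices $M_{ij}$ and add $\sum_j(M_{ij}-M_{ji})$ to $Y_i^{(0)}$ (Gupta et al., 2017). Our results allow any such masks, though we make no formal privacy claim.

In case (1), let $c_k=T_k(1/\rho)$, where $T_k$ is the Chebyshev polynomial. The agents compute $Y_i^{(1)}=\sum_jW_{ij}Y_j^{(0)}$ and
$$Y_i^{(k+1)}=\frac{2c_k}{\rho c_{k+1}}\sum_jW_{ij}Y_j^{(k)}-\frac{c_{k-1}}{c_{k+1}}Y_i^{(k-1)}.$$
This applies $T_k(W/\rho)/c_k$ to the initial values, and $c_k\ge\sigma^{-k}/2$. In the other case, they apply $W$ at each iteration. Either way,
$$\Big(\sum_i\|Y_i^{(k)}-S\|_F^2\Big)^{1/2}\le\eta_k:=2H\sigma^k,\qquad H^2=\sum_i\|Y_i^{(0)}-S\|_F^2. \tag{5}$$

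**Local optimization.** In *track* mode, the bracket is given by the extreme eigenvalues of the current iterate. In *search* mode, brackets are read from a fixed list $\mathcal L$. The list orders the brackets $[2^p,2^{p+\ell}]$, for integers $p$ and $\ell\ge0$, by nondecreasing weight $2^\ell(|p|+1)$. A bracket with ratio $K=2^\ell$ is repeated $1+\lceil K\log(4000\sqrt d\,K^4)\rceil$ times in a row.

**Algorithm 1** NetSplit

Start from any $\Theta_i^{(0)}\succ0$ in track mode. For $k=0,1,2,\dots$, agent $i$ does the following.

1. If $k\in\{1,2,4,\dots\}$, switch to track mode.
2. Choose $[a,b]$ according to the mode, and set $\Theta_i^{(k+1)}=\Phi_{a,b}(\Theta_i^{(k)};Y_i^{(k)})$.
3. Apply whichever of these rules is relevant:
   - If $k$ is a power of two and (4) fails, rewind $\mathcal L$ and switch to search mode.
   - If $k$ is a power of two, (4) holds and $G=\lambda\|\cdot\|_1$, launch Algorithm 2.
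   - If the step was taken in search mode and (4) holds, reset $\Theta_i^{(k+1)}=\tilde\Theta$ and switch to track mode.
4. Give one unit of $\mathcal O(d^3)$ work to Algorithm 2, if it is running.
5. Compute $Y_i^{(k+1)}$.

**Refinement.** Suppose that Algorithm 2 is launched at iteration $n$, and let $X$ be the matrix computed in (3) at that iteration. Set
$$A=(\Theta_i^{(n)})^{-1},\qquad C=Y_i^{(n)}+\lambda\operatorname{sign}(X),\qquad\|\Delta\|_A=\|A^{1/2}\Delta A^{1/2}\|_F.$$
Let $\Omega$ be the support of $X$ and $\Omega_j$ the support of its $j$-th column. Let $P_\Omega$ zero the entries outside $\Omega$. Define
$$\mathcal B=\{\Xi=\Xi^\top=P_\Omega\Xi:\ \|\Xi-X\|_A\le1/25\}.$$
Projection onto $\mathcal B$ in $\|\cdot\|_A$, from the symmetric matrices supported on $\Omega$, is a rescaling toward $X$. By (4), every $\Xi\in\mathcal B$ satisfies
$$\|A^{1/2}\Xi A^{1/2}-I\|_F\le1/25+10^{-3}\le1/20, \tag{6}$$
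so it is positive definite.

**Algorithm 2** Column-wise refinement

*Setup.* Compute $\gamma_A$ and $\alpha=\sqrt{\gamma_A}/d$, and factor the $d$ matrices $A_{\Omega_j\Omega_j}$. This takes $\lceil\sum_j|\Omega_j|^3/d^3\rceil$ units. Set $\Xi=X$. Until iteration $2n$, repeat the following *Newton step*.

1. Set $R=P_\Omega(C-\Xi^{-1})$ and $\Delta=\Lambda=0$.
2. Repeat $d\lceil7/\sqrt{\gamma_A}\rceil$ times:
   - Set $B=(\Delta+\alpha\Lambda)/(1+\alpha)$, and draw $j$ uniformly from $\{1,\dots,d\}$.
   - Let $g_j$ be the matrix that vanishes except in rows $\Omega_j$ of column $j$, where it equals $(A_{jj}A_{\Omega_j\Omega_j})^{-1}(ABA-R)_{\Omega_j,j}$.
   - Set $\Delta=B-g_j$ and $\Lambda=(1-\alpha)\Lambda+\alpha B-g_j/\sqrt{\gamma_A}$.
3. Replace $\Xi$ by the projection of $\Xi-(\Delta+\Delta^\top)/2$ onto $\mathcal B$.

One column of $ABA$ takes two matrix–vector products, so each inner update costs $\mathcal O(d^2)$. A Newton step therefore takes $\lceil7/\sqrt{\gamma_A}\rceil$ units.

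For $2n\le k<4n$, the output $\Xi_i^{(k)}$ is the final $\Xi$ of the refinement launched at $n$. If there is no such refinement, the output is $\Theta_i^{(k)}$. Refinement does not alter $\Theta_i^{(k)}$, which is therefore deterministic.

## 5 CONVERGENCE ANALYSIS

The analysis has two stages. First, the search brings every agent to a region where track mode converges at the tuned rate. Second, the refinement improves that rate. Let
$$L=\log(2d)+|\log\hat a|+|\log\hat b|+\log\frac{1+H}{1-\sigma}.$$

**Global Properties.** For every bracket, including a wrong one, (3) is a global contraction in a suitable metric. The test (4) certifies that the iterate is close to the true solution. These two facts remove the need for a level set.

**Theorem 1.** *Let Assumptions 1 and 2 hold, and put $z=\max\{1/2,q,\sigma\}$. There is*
$$k_0=\mathcal O\Big(\kappa L^3+\frac L{1-\sigma}\Big),$$
*independent of the initial matrices $\Theta_i^{(0)}$, such that for every agent $i$ and all $k\ge k_0$,*
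$$\|\Theta_i^{(k)}-\hat\Theta\|_F\le\hat a\,(k-k_0+1)\,z^{k-k_0}.$$

**Linear Convergence.** Now let $G=\lambda\|\cdot\|_1$ and $\Gamma=(\hat\Theta^{-1}-S)/\lambda$. Optimality means that $|\Gamma_{pj}|\le1$, with $\Gamma_{pj}=\operatorname{sign}\hat\Theta_{pj}$ whenever $\hat\Theta_{pj}\ne0$. Define
$$\delta=\min\Big\{1,\ \hat b\lambda,\ \min_{\hat\Theta_{pj}\ne0}\frac{|\hat\Theta_{pj}|}{\hat a},\ \min_{|\Gamma_{pj}|<1}\hat b\lambda(1-|\Gamma_{pj}|)\Big\},\qquad w=\Big\lceil\sum_j\frac{s_j^3}{d^3}\Big\rceil,$$
where $s_j=\#\{p:|\Gamma_{pj}|=1\}$. Every instance has $\delta>0$ and $w\le d$. If all $s_j\le d^{2/3}$, then $w=1$. The following is our main result.

**Theorem 2.** *Let Assumption 1 hold and let $G=\lambda\|\cdot\|_1$ with $\lambda>0$. All outputs $\Xi_i^{(k)}$ are positive definite. There is*
$$k_1=\mathcal O\Big(\kappa\big(L^3+\log\tfrac1\delta\big)+\frac{L+\log\frac1\delta}{1-\sigma}+w\Big)$$
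*such that for every initialization, every agent $i$ and all $k\ge k_1$,*
$$\Big(\mathbb E\|\Xi_i^{(k)}-\hat\Theta\|_F^2\Big)^{1/2}\le\hat b\,e^{-\sqrt\gamma\,k/60}+6\hat b^2H\sigma^{k/4}.$$
*The expectation is over the column choices only.*

For example, suppose that $\hat\Theta^{-1}$ is block diagonal with blocks $\frac12(I+\mathbf 1\mathbf 1^\top)$ of size $r\ge2$. Then $\kappa=r+1$ but $\gamma=1/2$, so the time constant does not grow with $r$.

**Complexity.** In case (1), root-mean-square error $\epsilon\hat a$ is reached after the burn-in of Theorem 2 plus
$$\mathcal O\Big(\Big(\frac1{\sqrt\gamma}+\frac1{\sqrt{1-\rho}}\Big)\log\frac1\epsilon\Big)$$
iterations. Each iteration uses $\mathcal O(md^3)$ operations in total and transmits $\mathcal O(|\mathcal E|d^2)$ numbers, as in NetGGM. We assume exact arithmetic and count an eigendecomposition as $\mathcal O(d^3)$. The factorizations occupy $\sum_j|\Omega_j|^2\le d^3$ numbers per agent. This is $\mathcal O(d^2)$ when each column has at most $\sqrt d$ nonzeros.

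The first row of Table 1 follows from equations (52)–(54) of Xia et al. (2025). In their notation, these give $1-\underline z\le\alpha\mu/(2\tau)$ and $\alpha\le\min\{1,(1-\rho)^2\mu/(\rho mL_{\max})\}$. Their constants satisfy $\mu\le\hat b^{-2}$, $\tau\ge4\hat a^{-2}$ and $mL_{\max}\ge\hat a^{-2}$. Hence $1/(1-\underline z)\ge\max\{\kappa^2,\rho\kappa^4/(1-\rho)^2\}$.

## 6 OTHER REGULARIZERS

Theorem 1 needs no bound on the subgradients of $G$. It therefore covers constraints, such as a prescribed graph or total positivity, as well as weighted, sorted and group penalties.

For overlapping groups, the proximal map must be approximated. Call $X$ *$\varepsilon$-optimal* at $V$ if it minimizes $G(X)+\|X-V\|_F^2/(2t)$ to within $\varepsilon$. Given a valid bracket, we obtain an explicit counterpart of Theorem 6 of Xia et al. (2025), with no smallness condition on the errors.

**Theorem 3.** *Let Assumptions 1 and 2 hold and let $[\hat a,\hat b]\subset[a,b]$. Suppose that each agent repeats (3) with this bracket and $Y=Y_i^{(k)}$, using a $c\bar\varepsilon^k$-optimal $X$ at iteration $k$, where $\bar\varepsilon\in(0,1)$. Put $z=\max\{\frac{b-a}{b+a},\sigma,\sqrt{\bar\varepsilon}\}$. Then, for every initialization and all $k\ge1$,*
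$$\Big(\frac1m\sum_i\|\Theta_i^{(k)}-\hat\Theta\|_F^2\Big)^{1/2}\le2b\sqrt d\,z^k+\Big(\frac{4abH}{\sqrt m}+2\sqrt{2abc}\Big)kz^{k-1}.$$

## 7 LOWER BOUNDS

The next result shows that the factors $q$ and $\sigma$ cannot be reduced in the worst case. Part (i) adapts the resisting-oracle method (Nemirovski and Yudin, 1983; Ouyang and Xu, 2021) to a fully known log-determinant loss. Part (ii) is a distance argument in the spirit of Scaman et al. (2017).

**Theorem 4.** *Let $k\ge1$.*

*(i) Let $0<a<b$ and $S=I$. There is $d=\mathcal O(mk+b/a)$ with the following property. Consider any deterministic method that accesses $G$ through $k$ rounds of at most $m$ simultaneous queries $(V,t)\mapsto\operatorname{prox}_{tG}(V)$ and then outputs $m$ symmetric matrices. For some $G$ satisfying Assumption 2 with $[\hat a,\hat b]\subset[a,b]$, every output has Frobenius error at least*
$$\frac{b-a}{11(k+2)}\Big(\frac{b-a}{b+a}\Big)^{k+1}.$$

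*(ii) Let $\rho\in(0,1)$, let $\sigma$ be as in (1), and take $d=1$ and $G=|\cdot|$. There is a network with symmetric $W$ satisfying Assumption 1 on which every algorithm with $k$ exchanges has, for some data $S_i\in\{0,1\}$,*
$$\frac1m\sum_i\mathbb E|\Theta_i^{(k)}-\hat\Theta|^2\ge\frac{(1-\sigma)^3}{16}\,\sigma^{2k+2}.$$

The hard dimension and the hard network both grow with $k$. Part (i) shows that a deterministic method must use the structure of the regularizer to get a time constant below order $\kappa$.

## 8 CONCLUSIONS AND FUTURE WORK

We have reduced the time constant of sparse covariance selection over networks to $\mathcal O(1/\sqrt\gamma+1/\sqrt{1-\rho})$, at the iteration cost of NetGGM and without data-dependent tuning. For general convex regularizers, the same algorithm attains the best rate available to deterministic proximal methods.

The square-root rate begins only after a burn-in that is nearly linear in $\kappa$, so its advantage over splitting appears at high accuracy. We do not know whether this burn-in can be reduced to order $\sqrt\kappa$, or whether $1/\sqrt\gamma$ is optimal. The constants have not been optimized, and we report no experiments.

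# Supplementary Materials

## A NOTATIONS

Unsubscripted norms are Frobenius or Euclidean, and constants in $\mathcal O(\cdot)$ are absolute. The functions $\zeta_t$ and $r_t(x)=x+t/x$ act on matrices through their eigenvalues. Define
$$D_t(\Theta,\Theta')=\|\zeta_t(\Theta)-\zeta_t(\Theta')\|,\qquad\hat t=\hat a\hat b,\qquad u(\Theta)=D_{\hat t}(\Theta,\hat\Theta)/\hat a.$$
The map $\zeta_t$ is a bijection from the positive definite matrices onto the symmetric matrices, so $D_t$ is a complete metric. By (3),
$$D_t(\Theta^+,\tilde\Theta)=2\|X-\tilde\Theta\|. \tag{7}$$

## B PROOF OF THEOREM 1

Let $\Theta,\Theta'\succ0$ have orthonormal eigenpairs $(x_i,p_i)$ and $(y_j,p'_j)$. For any scalar function $\varphi$, evaluating $p_i^\top(\varphi(\Theta)-\varphi(\Theta'))p'_j$ gives
$$\|\varphi(\Theta)-\varphi(\Theta')\|^2=\sum_{i,j}(\varphi(x_i)-\varphi(y_j))^2\langle p_i,p'_j\rangle^2.$$
Inequalities between scalar differences therefore carry over to matrices. We have
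$$\zeta_t(x)-\zeta_t(y)=(x-y)\Big(1+\frac t{xy}\Big),\qquad r_t(x)-r_t(y)=(x-y)\Big(1-\frac t{xy}\Big).$$
These identities and the monotonicity of $\zeta_t$ give four properties.

- **(P1)** $\|\Theta-\Theta'\|\le D_t(\Theta,\Theta')\le\big(1+\frac t{\lambda_{\min}(\Theta)\lambda_{\min}(\Theta')}\big)\|\Theta-\Theta'\|$.
- **(P2)** $D_{t'}\le\max\{1,t'/t\}\,D_t$.
- **(P3)** $\|r_t(\Theta)-r_t(\Theta')\|\le D_t(\Theta,\Theta')$. If both spectra lie in $[a,b]$ and $t=ab$, the right side may be multiplied by $\frac{b-a}{b+a}$.
- **(P4)** Clipping both matrices to the same bracket does not increase $D_t$.

**Lemma 1.** *For $t=ab$, all $\Theta,\Theta'\succ0$ and all symmetric $Y,Y'$,*
$$D_t\big(\Phi_{a,b}(\Theta;Y),\Phi_{a,b}(\Theta';Y')\big)\le\frac{b-a}{b+a}D_t(\tilde\Theta,\tilde\Theta')+2t\|Y-Y'\|.$$
*A matrix with spectrum in $[a,b]$ is a fixed point of $\Phi_{a,b}(\cdot\,;Y)$ if and only if it solves (2) with $Y$ in place of $S$.*

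*Proof.* With $V=r_t(\tilde\Theta)-tY$, the step reads
$$\zeta_t(\Theta^+)=(2\operatorname{prox}_{tG}-\mathrm{Id})(V)-tY.$$
The reflected proximal map is nonexpansive, so (P3) gives the inequality. If $\tilde\Theta=\Theta$, then by (7) the matrix is fixed exactly when $X=\Theta$. This is the optimality condition $\Theta^{-1}-Y\in\partial G(\Theta)$. □

We next turn a small residual into a certificate. The key is that a bracket can be widened without changing $t$.

**Lemma 2.** *Let $\Theta$ have spectrum in $[a,b]$, and put $K=b/a$. Suppose that step (3) gives $r:=\|X-\Theta\|\le a/(10K)$. Then (2) with $Y$ in place of $S$ has a solution $\Theta_Y$, and $\|\Theta-\Theta_Y\|\le5Kr$.*

*Proof.* The map $\Phi_{a/2,2b}(\cdot\,;Y)$ uses the same $t$, so it moves $\Theta$ by $2r$ in $D_t$. By Lemma 1 and (P4), it is a contraction with factor $1-2/(4K+1)$. Its fixed point is therefore within $(4K+1)r\le5Kr\le a/2$ of $\Theta$ in $D_t$, and hence in Frobenius norm. The spectrum of the fixed point lies in $[a/2,2b]$, so it is a solution by Lemma 1. □

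**Lemma 3.** *If $\hat b\|Y-S\|\le10^{-3}\kappa^{-3}$ and a step passes (4), then $u(\tilde\Theta)\le1/(20\kappa)$.*

*Proof.* Lemma 2 gives $\|\tilde\Theta-\Theta_Y\|\le0.005\,a^3/b^2$. The step from $\hat\Theta$ with bracket $[\hat a,\hat b]$ and data $Y$ has residual at most $\hat t\|Y-S\|\le10^{-3}\hat a\kappa^{-3}$. Lemma 2 thus also gives $\|\hat\Theta-\Theta_Y\|\le0.005\,\hat a/\kappa^2$. Hence
$$\omega:=\|\tilde\Theta-\hat\Theta\|\le0.005\,(a^3/b^2+\hat a/\kappa^2)\le0.005\,(a+\hat a).$$
Since $a\le\hat a+\omega$ and $b\ge\hat b-\omega$, we get $a\le1.02\,\hat a$ and $b\ge0.98\,\hat b$. Then $a^3/b^2\le1.2\,\hat a/\kappa^2$, so $\omega\le0.011\,\hat a/\kappa^2$. Finally, (P1) gives $u(\tilde\Theta)\le3\kappa\omega/\hat a\le1/(20\kappa)$. □

The next two lemmas describe the two modes.

**Lemma 4.** *Suppose that $u=u(\Theta)\le1/10$. A step from $\Theta$ in track mode has $0.8\,\hat t\le t\le1.25\,\hat t$ and*
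$$u(\Theta^+)\le(q+5u)u+3\hat b\|Y-S\|.$$

*Proof.* Put $\nu=1/(1-u)$. By (P1), both $a/\hat a$ and $b/\hat b$ lie in $[1/\nu,\nu]$. Hence $t/\hat t\in[\nu^{-2},\nu^2]$, which gives the bounds on $t$.

The bracket $[a/\nu,b\nu]$ produces the same step and contains the spectra of $\Theta$ and $\hat\Theta$. Its ratio is at most $\nu^4\kappa$. Since $\frac{K-1}{K+1}=\tanh(\frac12\log K)$, its contraction factor is at most $q+2\log\nu$. Apply Lemma 1, converting between $D_t$ and $D_{\hat t}$ by (P2) before and after the step. At most one of the two conversions loses a factor, so
$$u(\Theta^+)\le\nu^2(q+2\log\nu)u+2\nu^2\hat b\|Y-S\|.$$
For $u\le1/10$, convexity gives $\nu^2\le1+2.35u$ and $\log\nu\le1.06u$. The claim follows. □

**Lemma 5.** *Suppose that $\|Y-S\|\le\bar\eta$ throughout a search, where $\hat b\bar\eta\le10^{-7}\kappa^{-4}$. If the search is not interrupted, it passes (4) within $T=\mathcal O(\kappa L^3)$ iterations, from any starting matrix.*

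*Proof.* Consider the bracket with $a=2^{\lfloor\log_2\hat a\rfloor}$ and $b=2^{\lceil\log_2\hat b\rceil}$. It contains $[\hat a,\hat b]$ and satisfies $K\le4\kappa$ and $b\le2\hat b$. Let $h_j$ be the value of $D_t(\tilde\Theta,\hat\Theta)$ at its $j$-th use. Since $|\zeta_t|\le b$ on $[a,b]$, we have $h_1\le2b\sqrt d$. Lemma 1 and (P4) give
$$h_{j+1}\le D_t(\Theta^+,\hat\Theta)\le(1-1/K)h_j+2t\bar\eta.$$
At the last use of the bracket, (7) therefore yields
$$\|X-\tilde\Theta\|\le h_j+t\bar\eta\le\frac{2b\sqrt d}{4000\sqrt d\,K^4}+3Kt\bar\eta=\frac a{K^3}\Big(\frac1{2000}+3K^4b\bar\eta\Big).$$
As $3K^4b\bar\eta\le1536\cdot10^{-7}$, the test is passed at this point, if not earlier.

This bracket has weight $Q=\mathcal O(\kappa L)$. For each $\ell\le\log_2Q$, at most $2Q/2^\ell$ brackets of ratio $2^\ell$ have weight at most $Q$. Each of them is used $\mathcal O(2^\ell\log(2dQ))$ times. The total is $\mathcal O(Q\log(2Q)\log(2dQ))=\mathcal O(\kappa L^3)$. □

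*Proof of Theorem 1.* Let $n$ be the smallest power of two with
$$\hat b\sum_{k\ge n}\eta_k\le10^{-7}\kappa^{-4}\qquad\text{and}\qquad n\ge T+1+2\kappa\log(10^4\kappa^2).$$
Set $k_0=2n$, which has the stated order. Fix an agent and write $u_k=u(\Theta_i^{(k)})$.

*Reaching the local region.* Either the test is passed at iteration $n$, or a search starts and succeeds by iteration $n+T<2n$ (Lemma 5). By Lemma 3, there is $k'\in[n,n+T+1]$ at which the agent is in track mode and $u_{k'}\le1/(20\kappa)$.

*Remaining in it.* We have $q\le1-1/\kappa$. Thus a step in track mode with $u_k\le1/(10\kappa)$ satisfies, by Lemma 4,
$$u_{k+1}\le\Big(1-\frac1{2\kappa}\Big)u_k+3\hat b\eta_k. \tag{8}$$
By induction, as long as all steps since $k'$ are taken in track mode,
$$u_k\le\frac{e^{-(k-k')/(2\kappa)}}{20\kappa}+3\cdot10^{-7}\kappa^{-4}\le\frac1{10\kappa}.$$
For $k\ge k_0$, this gives
$$u_k\le10^{-5}\kappa^{-3}. \tag{9}$$

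The agent can leave track mode only after a step at a power of two $k\ge k_0$. That step is itself taken in track mode, so (9) holds for both $u_k$ and $u_{k+1}$. By (7), (P2) and Lemma 4,
$$\|X-\Theta_i^{(k)}\|\le\tfrac58\hat a(u_k+u_{k+1})\le2\cdot10^{-5}\hat a\kappa^{-3}.$$
By (9), the threshold in (4) is at least $9\cdot10^{-4}\hat a\kappa^{-3}$. The test is passed, so the agent stays in track mode forever.

*The rate.* Summing (8) gives
$$\sum_{k\ge k_0}u_k\le2\kappa(u_{k_0}+3\cdot10^{-7}\kappa^{-4})\le10^{-4}.$$
Put $v_k=u_kz^{k_0-k}$. We have $z\ge\max\{q,1/2\}$ and $\hat b\eta_k\le10^{-7}z^{k-k_0}$, so Lemma 4 gives
$$v_{k+1}\le(1+10u_k)v_k+6\cdot10^{-7}.$$
Hence $v_k\le e^{0.001}\big(10^{-5}+6\cdot10^{-7}(k-k_0)\big)$, and
$$u_k+\hat b\eta_k\le(k-k_0+1)z^{k-k_0}\qquad(k\ge k_0). \tag{10}$$
The theorem follows from (P1). □

## C PROOF OF THEOREM 2

Positive definiteness follows from (3) and (6). We analyze the inner loop, the choice of support and the Newton steps, in that order.

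Let $\mathcal W$ be the space of all $d\times d$ matrices supported on $\Omega$, *including nonsymmetric ones*. On $\mathcal W$, define the positive definite operators
$$\mathcal H\Delta=P_\Omega(A\Delta A),\qquad\mathcal D\Delta=P_\Omega\big(A\Delta\operatorname{diag}(A)\big).$$
Then $\langle\Delta,\mathcal H\Delta\rangle=\|\Delta\|_A^2$. The operator $\mathcal D$ acts on column $j$ as $A_{jj}A_{\Omega_j\Omega_j}$, so it is the block diagonal of $\mathcal H$ with respect to columns.

**Lemma 6.** *We have $\mathcal H\succeq\gamma_A\mathcal D$. Moreover, let $R\in\mathcal W$ be symmetric and put $\Delta^\star=\mathcal H^{-1}R$. Then the symmetrized output $\bar\Delta$ of the inner loop satisfies*
$$\mathbb E\|\bar\Delta-\Delta^\star\|_A^2\le\|\Delta^\star\|_A^2/400.$$

*Proof.* Since $\Delta^\top A\Delta\succeq0$ and $A\succeq\gamma_A\operatorname{diag}(A)$,
$$\langle\Delta,\mathcal H\Delta\rangle=\operatorname{tr}\big((\Delta^\top A\Delta)A\big)\ge\gamma_A\operatorname{tr}\big((\Delta^\top A\Delta)\operatorname{diag}(A)\big)=\gamma_A\langle\Delta,\mathcal D\Delta\rangle.$$

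The rest is the standard analysis of accelerated coordinate descent (Lin et al., 2015), which we include for completeness. Use the inner product $\langle\cdot,\cdot\rangle_{\mathcal D}=\langle\cdot,\mathcal D\,\cdot\rangle$. In this inner product, $\phi(\Delta)=\frac12\|\Delta-\Delta^\star\|_A^2$ is $\gamma_A$-strongly convex. Its gradient at $B$ is $g=\sum_jg_j$, and the $g_j$ are mutually orthogonal. The quadratic forms of $\mathcal H$ and $\mathcal D$ agree on a single column, so
$$\phi(B-g_j)=\phi(B)-\tfrac12\|g_j\|_{\mathcal D}^2.$$

Let $\Psi=\phi(\Delta)+\frac{\gamma_A}2\|\Lambda-\Delta^\star\|_{\mathcal D}^2$ and $U=(1-\alpha)\Lambda+\alpha B$. In the updated value $\Psi^+$, the terms $\pm\frac12\|g_j\|_{\mathcal D}^2$ cancel. Averaging over $j$ leaves
$$\mathbb E_j\Psi^+=\phi(B)+\tfrac{\gamma_A}2\|U-\Delta^\star\|_{\mathcal D}^2-\alpha\langle g,U-\Delta^\star\rangle_{\mathcal D}.$$
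Because $\alpha(\Lambda-B)=B-\Delta$, the last term equals
$$\alpha\langle g,\Delta^\star-B\rangle_{\mathcal D}+(1-\alpha)\langle g,\Delta-B\rangle_{\mathcal D}.$$
By strong convexity, this is at most
$$-\alpha\phi(B)-\tfrac{\alpha\gamma_A}2\|B-\Delta^\star\|_{\mathcal D}^2+(1-\alpha)\big(\phi(\Delta)-\phi(B)\big).$$
Also $\|U-\Delta^\star\|_{\mathcal D}^2\le(1-\alpha)\|\Lambda-\Delta^\star\|_{\mathcal D}^2+\alpha\|B-\Delta^\star\|_{\mathcal D}^2$. Combining these bounds gives $\mathbb E_j\Psi^+\le(1-\alpha)\Psi$.

Initially $\Psi\le\|\Delta^\star\|_A^2$. After at least $7/\alpha$ updates,
$$\mathbb E\|\Delta-\Delta^\star\|_A^2\le2e^{-7}\|\Delta^\star\|_A^2\le\|\Delta^\star\|_A^2/400.$$
Since $\Omega$ is symmetric, $\mathcal H$ commutes with transposition. Thus $\Delta^\star$ is symmetric and transposition preserves $\|\cdot\|_A$. Symmetrizing therefore cannot increase the error. □

Fix an agent and a power of two $n$ such that
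$$n\ge\max\{k_0,2w\},\qquad u_n+\hat b\eta_n\le\delta/40. \tag{11}$$
By the proof of Theorem 1, a refinement is launched at iteration $n$. Write $\Theta=\Theta_i^{(n)}$ and $Y=Y_i^{(n)}$, and let $[a,b]$ be the bracket used. By (9), both $a/\hat a$ and $b/\hat b$ are within $10^{-5}$ of $1$.

**Lemma 7.** *Under (11), we have $\hat\Theta\in\mathcal B$, $|\Omega_j|\le s_j$ for all $j$, and $P_\Omega(C-\hat\Theta^{-1})=P_\Omega(Y-S)$.*

*Proof.* Soft thresholding at level $t\lambda$ maps $V=r_t(\Theta)-tY$ to $X$. It maps $\hat V=r_t(\hat\Theta)-tS=\hat\Theta+t\lambda\Gamma$ to $\hat\Theta$. By (P2), (P3) and Lemma 4,
$$\|V-\hat V\|\le1.25\,\hat a(u_n+\hat b\eta_n)\le\hat a\delta/32.$$
Recall that $t\ge0.8\,\hat a\hat b$, and consider an entry $(p,j)$.

- If $|\Gamma_{pj}|<1$, then $\hat\Theta_{pj}=0$ and $|\hat V_{pj}|\le t\lambda-0.8\,\hat a\delta$. Hence $X_{pj}=0$.
- If $|\Gamma_{pj}|=1$, then $\Gamma_{pj}\hat V_{pj}\ge t\lambda\ge0.8\,\hat a\delta$. Hence $X_{pj}$ is zero or has sign $\Gamma_{pj}$.
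- If $\hat\Theta_{pj}\ne0$, then $|\hat V_{pj}|\ge t\lambda+\hat a\delta$. Hence $X_{pj}\ne0$.

Thus $\operatorname{supp}\hat\Theta\subset\Omega\subset\{(p,j):|\Gamma_{pj}|=1\}$, and $\operatorname{sign}(X)=\Gamma$ on $\Omega$. This proves the last two claims. For the first, nonexpansiveness of soft thresholding gives $\|\hat\Theta-X\|_A\le\|V-\hat V\|/a\le1/25$. □

An entry with $\hat\Theta_{pj}=0$ and $|\Gamma_{pj}|=1$ may or may not belong to $\Omega$. The lemma holds either way, so strict complementarity is not needed.

**Lemma 8.** *Under (11), let $f_M=(\mathbb E\|\Xi-\hat\Theta\|_A^2)^{1/2}$ after $M$ Newton steps. Then $f_{M+1}\le f_M/4+2b\eta_n$.*

*Proof.* Condition on $\Xi\in\mathcal B$ and put $F=\Xi-\hat\Theta\in\mathcal W$. By Lemma 7,
$$R=P_\Omega(\hat\Theta^{-1}F\Xi^{-1}+Y-S).$$
Hence $\mathcal H(\Delta^\star-F)=P_\Omega Q$, where $Q=\hat\Theta^{-1}F\Xi^{-1}-AFA+Y-S$. Taking the inner product with $\Delta^\star-F$ and applying Cauchy–Schwarz gives
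$$\|\Delta^\star-F\|_A\le\|A^{-1/2}QA^{-1/2}\|.$$
By (6), the inverses of $A^{1/2}\hat\Theta A^{1/2}$ and $A^{1/2}\Xi A^{1/2}$ are within $1/19$ of $I$ in spectral norm. Since $(20/19)^2-1<1/8$,
$$\|\Delta^\star-F\|_A\le\tfrac18\|F\|_A+b\eta_n.$$
The projection does not increase the distance to $\hat\Theta\in\mathcal B$. The new error is therefore at most $\|F-\Delta^\star\|_A+\|\Delta^\star-\bar\Delta\|_A$. Lemma 6 and Minkowski's inequality give
$$f_{M+1}\le\big(\tfrac18f_M+b\eta_n\big)+\tfrac1{20}\big(\tfrac98f_M+b\eta_n\big)\le\tfrac14f_M+2b\eta_n.\qquad\square$$

*Proof of Theorem 2.* By (P1), $(1-u_n)\hat\Theta\preceq\Theta\preceq(1+u_n)\hat\Theta$. Inverting and comparing diagonals gives $\gamma_A\ge\frac{1-u_n}{1+u_n}\gamma\ge0.99\gamma$. A Newton step thus takes at most $9/\sqrt\gamma$ units.

By Lemma 7, the setup takes at most $w\le n/2$ units. So $M\ge n\sqrt\gamma/18-1$ Newton steps are completed. Lemma 8 and $f_0\le1/25$ give
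$$\big(\mathbb E\|\Xi-\hat\Theta\|^2\big)^{1/2}\le bf_M\le b\Big(\frac{4^{-M}}{25}+\frac83b\eta_n\Big)\le\hat b\,4^{-n\sqrt\gamma/18}+6\hat b^2H\sigma^n.$$
The output at time $k$ comes from a power of two $n>k/4$, and $4^{-1/72}\le e^{-1/60}$. This gives the stated error bound whenever that $n$ satisfies (11).

By (10), condition (11) holds for all $n$ above a threshold of order
$$k_0+w+\frac1{1-z}\log\frac2{(1-z)\delta}.$$
Take $k_1$ to be four times this threshold. Since $1/(1-z)\le2+\kappa+1/(1-\sigma)$, it has the stated order. □

## D PROOF OF THEOREM 3

By strong convexity, an $\varepsilon$-optimal $X$ is within $\sqrt{2t\varepsilon}$ of the exact proximal point. It therefore changes $\zeta_t(\Theta^+)$ by at most $2\sqrt{2t\varepsilon}$.

For $k\ge1$, let $h_k$ be the root mean square over agents of $D_t(\Theta_i^{(k)},\hat\Theta)$. Define $h_0$ in the same way from the clipped initial matrices, so that $h_0\le2b\sqrt d$. Lemma 1, (P4) and (5) give
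$$h_{k+1}\le zh_k+\big(4tH/\sqrt m+2\sqrt{2tc}\big)z^k.$$
Unrolling this recursion and applying (P1) proves the theorem. □

## E PROOF OF THEOREM 4

### E.1 Proximal queries

*The instance.* Put
$$r=\frac{b-a}{4(k+2)},\qquad a'=a+2r,\qquad b'=b-2r,\qquad\chi=\frac{b'-a'}{b'+a'}=\frac{k+1}{k+2}\cdot\frac{b-a}{b+a}.$$
Let $s=\lceil b/a\rceil$, $n=k+2s$, $d'=n+1+m(k+1)$ and $d=2d'+2$. Take two orthonormal families $p_0,\dots,p_n$ and $p'_0,\dots,p'_n$ in $\mathbb R^{d'}$, to be chosen later. The vectors
$$v_j=\tfrac12(p_j-p_{j-1},\ p'_j+p'_{j-1})\in\mathbb R^{2d'},\qquad1\le j\le n,$$
are orthonormal. Let $\mathcal V$ be their span.

Define $(\hat x,\hat y)=\sum_jc_jv_j$, where $c_j$ is a positive multiple of $\chi^j-\chi^{2n+2-j}$, normalized so that $\sum_jc_j^2=r^2$. With $Q=\operatorname{diag}(a'^{-2}I,b'^{-2}I)$, set
$$\theta_1=\sqrt{a'^2+\|\hat x\|^2},\qquad\theta_2=\sqrt{b'^2+\|\hat y\|^2},\qquad\mu=\langle v_1,Q(\hat x,\hat y)\rangle.$$
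These three numbers do not depend on the choice of the families. Define
$$M(x,y)=\begin{pmatrix}\theta_1&x^\top\\x&\theta_1I\end{pmatrix}\oplus\begin{pmatrix}\theta_2&y^\top\\y&\theta_2I\end{pmatrix}.$$
Let $G(M(\xi))=-2\mu\langle v_1,\xi\rangle$ for $\xi\in\mathcal V$, and let $G=+\infty$ elsewhere.

*Its solution.* Up to a constant, the objective on $\mathcal V$ is
$$-\log(\theta_1^2-\|x\|^2)-\log(\theta_2^2-\|y\|^2)-2\mu\langle v_1,(x,y)\rangle.$$
Its gradient at $(\hat x,\hat y)$ is $2Q(\hat x,\hat y)-2\mu v_1$, which is orthogonal to $v_1$. For $2\le j\le n$, with $c_{n+1}=0$, its inner product with $v_j$ is
$$(a'^{-2}+b'^{-2})c_j-\tfrac12(a'^{-2}-b'^{-2})(c_{j-1}+c_{j+1}).$$
This vanishes because $\chi+\chi^{-1}=2(b'^2+a'^2)/(b'^2-a'^2)$. The spectrum of $M(\hat x,\hat y)$ lies in $[a'-r,b'+2r]\subset[a,b]$. Hence $\hat\Theta=M(\hat x,\hat y)$.

*The oracle.* For a query $(V,t)$, let $\xi$ collect the entries of $V$ in the positions of $x$ and $y$. The correct answer is
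$$M\Big(\sum_j\langle\xi,v_j\rangle v_j+t\mu v_1\Big).$$
Fix $p_0$ and $p'_0$ at the start. After seeing the queries of round $\ell$, choose $p_\ell$ and $p'_\ell$ orthogonal to their predecessors and to the corresponding halves of every $\xi$ seen so far. Treat the outputs as round $k+1$, and choose all remaining vectors by the same rule. The dimension $d'$ is large enough for these choices.

A vector $\xi$ from round $\ell$ is then orthogonal to $v_j$ for all $j>\ell$. So every answer depends only on vectors already chosen, and it is correct for the final $G$. The outputs have no component along $v_j$ for $j\ge k+2$. Their squared Frobenius error is thus at least $2\sum_{j\ge k+2}c_j^2$.

Since $\chi^{2s}\le e^{-4}$, the terms with $k+2\le j\le k+1+s$ give
$$\sum_{j\ge k+2}c_j^2\ge(1-e^{-4})^3r^2\chi^{2k+2}\ge\tfrac12r^2\chi^{2k+2}.$$
The error is therefore at least $r\chi^{k+1}\ge\frac re\big(\frac{b-a}{b+a}\big)^{k+1}$. As $4e<11$, part (i) follows. □

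### E.2 Communication

Let $n=k+1$. Since $2\sigma/(1+\sigma^2)=\rho$, we can choose a rational $\beta\in[\sigma^2,\sigma]$ so close to $\sigma^2$ that
$$\frac{2\sqrt\beta}{1+\beta}\cos\frac\pi{n+1}<\rho.$$
Let $P$ be the walk on $\{0,\dots,n\}$ that moves up with probability $1/(1+\beta)$ and down otherwise, staying in place when the move is blocked. It is reversible with stationary weights $\pi_j\propto\beta^{-j}$. In particular, $\pi_n\ge1-\beta$ and $\pi_0=\beta^n\pi_n$.

The successive differences of an eigenvector satisfy a tridiagonal Toeplitz system of size $n$. So the eigenvalues other than $1$ are $\frac{2\sqrt\beta}{1+\beta}\cos\frac{\ell\pi}{n+1}$ for $1\le\ell\le n$.

Choose $m$ such that every $m_j=m\pi_j$ is an integer, and place $m_j$ agents at level $j$. An agent at level $j$ gives weight $P_{jj'}/m_{j'}$ to each agent at level $j'$. By reversibility, $W$ is symmetric and stochastic. Its nonzero eigenvalues are those of $P$, so Assumption 1 holds. A sufficiently small convex combination with $I$ also makes the diagonal positive, if this is desired.

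Give each agent one sample. In the first instance, all samples are $0$. In the second, those at level $n$ are $1$ and the rest are $0$. The solutions are $1$ and $1/(1+\pi_n)$, which differ by at least $\pi_n/2$.

An agent at level $0$ cannot distinguish the two instances in $k$ exchanges. Its two expected squared errors therefore sum to at least $\pi_n^2/8$. For one of the instances,
$$\frac1m\sum_i\mathbb E|\Theta_i^{(k)}-\hat\Theta|^2\ge\frac{\pi_0\pi_n^2}{16}\ge\frac{(1-\beta)^3\beta^{k+1}}{16}\ge\frac{(1-\sigma)^3}{16}\,\sigma^{2k+2}.\qquad\square$$
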